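# RECOVERING RAW SAMPLES FROM A SINGLE HUBER COVARIANCE GRADIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study what an agent discloses when it shares the gradient of an entrywise Huber loss in distributed covariance estimation. Under the squared loss, the gradient reveals only a Gram matrix, which hides the $n$ samples behind an unknown rotation. We show that Huber clipping removes this protection. For locally dependent coordinates and a fixed robustification parameter $a$, one gradient determines all samples exactly, up to order and sign, once the dimension satisfies $d\ge(2+\varepsilon)n$. The constant is optimal, since recovery is impossible for $d\le 2n-2$. The same threshold holds for the entrywise Huber covariance estimate itself. For tail index $\alpha$ and growing $a$, the threshold is $\max\{n,\sqrt n\,a^{\alpha/2}\}$ up to logarithms, and an explicit algorithm attains it for small local samples. For Gaussian data, we also show that approximate recovery survives noise much larger than the gradient entries, and we determine the order of the noise needed to prevent it.

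## 1 INTRODUCTION

A standard way to estimate a covariance matrix under heavy tails is to treat every entry as a location parameter and fit it with the Huber loss (Fan et al., 2016; Avella-Medina et al., 2018; Ke et al., 2019). The paper *Distributed Estimation of Sparse Covariance Matrix under Heavy-Tailed Data* (Anonymous), which we call the source paper, brings this approach to networks. Its agents exchange iterates and Huber gradients, partly so that their samples can remain private.

With the squared loss, such an exchange does conceal something. If the samples are the rows of $X\in\mathbb R^{n\times d}$, every gradient is a function of $X^\top X$. It therefore cannot distinguish $X$ from $OX$ for any orthogonal $O$, however large $d$ is and however many rounds are observed. The Huber gradient clips each product $x_{jk}x_{jl}$ before summing over samples, and so it lacks this invariance. We ask: *does making the loss robust give the raw data away?*

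Our contributions are as follows:

- **A sharp threshold.** For fixed $a$, one gradient determines the data as soon as its $d(d+1)/2$ entries outnumber the $nd$ unknowns by a factor $1+\varepsilon$. This covers the first round of the source paper's algorithm, a securely aggregated gradient, and the unpenalized Huber estimate. For growing $a$, we locate the threshold up to logarithms.

- **A criterion and an algorithm.** We give a distribution-free condition on the pattern of clipped products that forces uniqueness. When clipping is rare, we reconstruct the samples in $O(d^2n)$ operations.

- **Stability.** For standard Gaussian data with $d\gg n\log^2d$, consistent reconstruction under added Gaussian noise is possible exactly when its standard deviation is $o(\sqrt d)$. The entries being masked fluctuate only on the scale $\sqrt n$.

## 2 RELATED WORK

**Robustness and privacy.** Robust estimators can be converted into differentially private ones by suitable randomization (Dwork & Lei, 2009; Hopkins et al., 2023). Our results concern what happens without that conversion. Cairney-Leeming et al. (2026) prove a sharp transition for reconstructing one record from a private model when the other records are known. Our observer knows none of the records.

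**Reconstruction from gradients.** Gradient inversion was demonstrated for neural networks by Zhu et al. (2019). Kariyappa et al. (2023) use independent component analysis, and Wang et al. (2023) prove approximate recovery for wide networks by tensor decomposition. The closest work is SPEAR (Dimitrov et al., 2024), which recovers batches exactly by combining the low rank of a layer's gradient with ReLU sparsity; see also SPEAR++ (2025) and Shrikanth et al. (2026). In our problem, a single clipped sample can already contribute a matrix of high rank. We know of no earlier reconstruction theorem for robust covariance statistics, nor of a gradient inversion guarantee that reaches the parameter-counting bound.

**Identifiability of matrix decompositions.** Saul (2022) applies a nonlinearity after summing rank-one terms, which preserves the rotation. Chen et al. (2022) remove the rotation by assuming sparse Boolean factors, whereas we prove uniqueness among all real data sets. Our method draws on the link between matrix completion and rigidity theory (Singer & Cucuringu, 2010). From that field we borrow inductive vertex additions, transcendence-degree arguments, and the principle that rigidity after deleting any vertex can imply global uniqueness (Tanigawa, 2015; Jackson et al., 2016). Those results give uniqueness up to rotation for a known pattern. Here every sample has its own unknown pattern, and a competing data set may have different ones.

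## 3 PROBLEM FORMULATION

Let $X\in\mathbb R^{n\times d}$ have rows $x_1,\dots,x_n$ and columns $u_1,\dots,u_d$. Let $\psi(t)=\max\{-a,\min\{t,a\}\}$ be the derivative of the Huber loss. For a symmetric *query* $Q$, define

$$S_Q(X)_{kl}=\sum_{j=1}^n\psi(x_{jk}x_{jl}-Q_{kl}).\tag{1}$$

The gradient of the agent's Huber loss at $Q$ is $-S_Q(X)/n$. Taking $n$ to be the total sample size $N$ gives the aggregated gradient.

**Definition 1.** An observation *determines* $X$ if every $Y\in\mathbb R^{n\times d}$ producing the same observation has rows $\pm x_1,\dots,\pm x_n$ in some order. A *decoder* is a measurable function of the observation, and it *succeeds* if it returns such a matrix.

**Assumption 1.** *The rows are i.i.d. and have a density. Every coordinate has the same even, continuous, positive density $f$, with unit variance and finite fourth moment. There is a graph on $[d]$ of maximum degree $\Delta$ such that any pairwise non-adjacent coordinates are mutually independent. Both $f$ and $\Delta$ are fixed.*

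We say that $f$ has *tail index* $\alpha>4$ if $f(t)\asymp(1+|t|)^{-\alpha-1}$. Assumption 1 covers Gaussian vectors with nonsingular banded or block correlation matrices, and their copula transforms with Student marginals.

Let $\mathcal Q_\delta$ consist of the queries with $\|Q\|_{\max}\le a/2$ and $|Q_{kl}|\le\delta a$ for distinct non-adjacent $k,l$. We consider three observations.

**(O1) One gradient.** We observe $S_Q(X)$ at a known deterministic $Q\in\mathcal Q_\delta$.

**(O2) The first round.** Algorithm 2 of the source paper starts from a public diagonal matrix $D$ with $0<D_{kk}\le a/2$. The agent first sends
$$Z=D+\theta\big(\mathrm{ST}_{\lambda/\gamma}(D-\nabla\mathcal F(D)/\gamma)-D\big).$$
Here $\mathrm{ST}$ soft-thresholds the off-diagonal entries, and $\nabla\mathcal F(Q)$ is $-S_Q(X)/n$ plus a public function of $Q$ that is diagonal at $D$. The agent forms a weighted average $\Sigma^{(1)}$ of $Z$ and its neighbors' corresponding matrices, and then sends $\nabla\mathcal F(\Sigma^{(1)})$. We observe both messages and the neighbors' matrices, which are independent of $X$. We assume $\theta/\gamma\le\delta$, which that paper's step-size rule implies for large $d$.

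**(O3) The estimate.** We observe the entrywise Huber estimate $\widehat\Sigma(X)$, whose $(k,l)$ entry is the smallest root $q$ of $\sum_j\psi(x_{jk}x_{jl}-q)=0$. For this observation we assume $a\ge4$ and $n/\log d\to\infty$.

The squared loss provides the benchmark.

**Proposition 1.** *Let $2\le n\le d$ and let $X$ have a density. Every decoder based on $X^\top X$ succeeds with probability zero. If $X$ is standard Gaussian, every unit vector $g$ computed from $X^\top X$ satisfies $\mathbb E\max_j\langle g,x_j\rangle^2/d\lesssim(\log n)/n$.*

## 4 WARM-UP: RECONSTRUCTION WHEN CLIPPING IS RARE

**Reconstruction algorithm.** For large $a$, the matrix $M=S_Q(X)+nQ$ equals $X^\top X$ outside a sparse set of entries. If only one sample is clipped at an entry, the discrepancy there reveals that sample's product. Any $n$ such products sharing a coordinate locate the sample in the row space of $X$.

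---
**Algorithm 1** Reconstruction from Clipped Entries

**given** $Q$, $S_Q(X)$, $d_0\le d$; set $M=S_Q(X)+nQ$ and $I=[n]$

$R=M_{\cdot I}M_{II}^{-1}M_{I\cdot}-M$

**for** each $b\le d_0$ with $R_{bl}\neq0$ for at least $n$ indices $l\in[d_0]\setminus\{b\}$ **do**

$\quad$ choose a set $C$ of $n$ such indices

$\quad z_l=Q_{bl}+R_{bl}+a\,\mathrm{sign}(R_{bl})$ for $l\in C$

$\quad y=M_{\cdot I}M_{CI}^{-1}z$, and record $y/\sqrt{y_b}$

**return** the recorded vectors, without repetitions up to sign.

---

**Theorem 1** (Recovery property of Algorithm 1)**.** *Suppose Assumption 1 holds with $\Delta=0$ and tail index $\alpha$. Let $a\to\infty$, $n\le a^{\alpha/8}$, and $d\ge d_0=\lceil\sqrt n\,a^{\alpha/2}\log^2a\rceil$. With probability tending to one, for all $\|Q\|_{\max}\le a/2$ simultaneously, Algorithm 1 returns $n$ vectors that equal $\pm x_1,\dots,\pm x_n$ on all but $o(d)$ coordinates. If $dn^2\log a=o(a^\alpha)$, which includes $d=d_0$, equality holds on every coordinate.*

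The source paper prescribes $a\asymp\sqrt{N/\log d}$. With this tuning, Theorem 1 applies to local sample sizes $n\le(N/\log d)^{1/4}$. Theorem 3 below shows that $d_0$ is optimal up to logarithms.

## 5 IDENTIFIABILITY UNDER ARBITRARY CLIPPING

When $a$ is fixed and $n$ is large, almost every entry contains many clipped products, and the preceding approach fails. We use the clipping pattern instead. At a given query, write $j\sim kl$ if $|x_{jk}x_{jl}-Q_{kl}|\le a$, that is, if sample $j$ is unclipped at $(k,l)$.

**Definition 2.** Let $j\in J\subseteq[n]$ and $V\subseteq[d]$. Distinct $b,s\in V$ form a *pivot for $j$ in $(J,V)$* if:

- (P1) $j\sim sl$ for every $l\in V$;
- (P2) there are distinct $c_i\in V\setminus\{b,s\}$, for $i\in J\setminus\{j\}$, with $j\not\sim bc_i$ and $i\sim bc_i$;
- (P3) there are distinct $c_i'\in V\setminus\{b,s\}$, for $i\in J\setminus\{j\}$, with $j\sim bc_i'$ and $i\sim sc_i'$.

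A set $V$ is *peelable* if there is a chain $V=V_n\supset\dots\supset V_0$ in which $V_j\setminus V_{j-1}$ is a pivot for $j$ in $([j],V_j)$.

One should think of $b$ as a big coordinate of sample $j$ and of $s$ as a very small one. Peeling spends two coordinates per sample, which is the origin of the constant 2.

**Theorem 2** (Identifiability criterion)**.** *Let $n\ge2$, and let the entries of $X$ be algebraically independent over a countable field $\mathbb K\subset\mathbb R$ containing $a$. Suppose that, at the query $Q$, every set $[d]\setminus\{k\}$ is peelable and every sample has a pivot in $([n],[d])$. If $Q$ has entries in $\mathbb K$, then $S_Q(X)$ determines $X$. If $Q=\widehat\Sigma(X)$, then $\widehat\Sigma(X)$ determines $X$.*

Algebraic independence holds almost surely whenever $X$ has a density. Nothing is assumed about the competing data set.

## 6 STATISTICAL GUARANTEE

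**Theorem 3** (Reconstruction threshold)**.** *Suppose Assumption 1 holds, fix $\varepsilon\in(0,1)$, and let $d\to\infty$ with $n=n(d)\ge2$. There is $\delta=\delta(\varepsilon,f)>0$ for which the following hold.*

*(a) Let $d\ge(2+\varepsilon)n$. Suppose either that $a$ is fixed, or that $f$ has tail index $\alpha$, $a\ge4$, and $d^2\ge na^\alpha\log^5d$. Then each of (O1), (O2) and (O3) determines $X$ with probability tending to one.*

*(b) If $d\le2n-2$, every decoder based on (O1) or on (O3) succeeds with probability zero.*

*(c) Suppose $f$ has tail index $\alpha$, $a\ge4$, $d\ge n$, and $d^2\log a=o(na^\alpha)$. Then every decoder succeeds with probability $o(1)$, even if it knows $S_Q(X)$ for all $\|Q\|_{\max}\le a/2$.*

For fixed $a\ge4$ and $\log d\ll N\le d/(2+\varepsilon)$, the entrywise Huber estimate is thus a lossless encoding of the whole data set, up to order and signs. Under the source paper's tuning, the threshold is $d\approx\sqrt n\,N^{\alpha/4}$ up to logarithms. Above it, the first round determines the samples. Below it, no number of rounds does, as long as the iterates obey the bound in (c).

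**Recovery under noise.** Theorem 3 concerns exact observations. The next result shows that the disclosure does not depend on infinite precision. Call a reconstruction *consistent* if, after reordering and changing signs, $\max_j\|\widehat x_j-x_j\|^2/d\to0$ in probability.

**Theorem 4** (Stability)**.** *Let $X$ be standard Gaussian, let $a$ be fixed, and let $d\to\infty$ with $n\log^2d=o(d)$. We observe $M=S_0(X)+\Xi$, where $\Xi$ is symmetric.*

*(a) Suppose $\|\Xi\|_2=O_P(\eta d)$ for a known sequence $\eta\to0$ with $\eta\ge\sqrt{n/d}\,\log d$. Then consistent reconstruction is possible, even if $\Xi$ depends on $X$. If $\eta\le n^{-5}$, it is possible in polynomial time.*

*(b) Suppose the entries of $\Xi$ on and above the diagonal are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $X$. Then consistent reconstruction is possible if and only if $\sigma=o(\sqrt d)$.*

A diagonal query can be absorbed into $\Xi$. In comparison, Proposition 1 shows that for large $n$ even a noiseless squared-loss gradient yields no vector appreciably correlated with any sample.

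## 7 CONCLUSION

We have determined when entrywise Huber statistics disclose their samples. Clipping breaks the rotation invariance of the sample covariance matrix, and for fixed $a$ the samples become identifiable essentially as soon as parameter counting permits. Protecting them in high dimensions therefore takes more than keeping them local or aggregating their gradients.

## A NOTATION

A *cell* is a position $(j,k)$ of $X$, and $X_V$ is the submatrix with columns in $V$. The standard basis vectors are $e_j$. The constants $c,C$, and those implicit in $\lesssim$, may depend on $f,\Delta,\varepsilon$, and on $a$ when $a$ is fixed.

## B PROOFS OF MAIN THEORETICAL RESULTS

### B.1 PROOF OF THEOREM 1

Call $(j,k)$ *outlying* if $|x_{jk}x_{jl}|>a/2$ for some $l$, possibly $l=k$. If $\|Q\|_{\max}\le a/2$ and $j\not\sim kl$, then both $(j,k)$ and $(j,l)$ are outlying.

For independent $\xi,\xi'$ with tail index $\alpha$, conditioning on $\xi'$ gives $\mathbb P(|\xi\xi'|>a/2)\lesssim a^{-\alpha}\log a$. Without independence, this probability is at most $2\mathbb P(\xi^2>a/2)$. Under Assumption 1 we therefore have

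$$\mathbb P\big((j,k)\text{ is outlying}\big)\lesssim da^{-\alpha}\log a+a^{-\alpha/2}.\tag{2}$$

Restrict attention to the first $d_0$ coordinates, so that this probability is $p\lesssim\sqrt n\,a^{-\alpha/2}\log^3a$. The following events have probability tending to one.

1. No column in $I$ contains an outlying cell, since $n^2p\to0$.
2. No column contains two outlying cells, since $d_0n^2p^2\lesssim n^{7/2}a^{-\alpha/2}\log^8a\to0$.
3. Every sample has a cell above $h=(\sqrt n\,a^{\alpha/2})^{1/\alpha}$ and at least $n+1$ cells above $2a/h$ in absolute value. These counts have means $\gtrsim\log^2a$ and $\gtrsim n\log^2a$, so Chernoff's bound and a union bound apply.

Almost surely, any $n$ columns of $X$ are linearly independent. By event 1, $M_{kI}=u_k^\top X_I$ for $k\le d_0$, and hence $R=X^\top X-M$ on $[d_0]^2$.

Consider an index $b$ used by the algorithm. By event 2, all clipping in row $b$ comes from one sample $j$. Thus $R_{bl}=t-\psi(t)$ with $t=x_{jb}x_{jl}-Q_{bl}$, which gives $z_l=x_{jb}x_{jl}$. Since $M_{CI}=X_C^\top X_I$, we obtain $y=x_{jb}M_{\cdot I}X_I^{-1}e_j$ and $y_b=x_{jb}^2$. The recorded vector is therefore $\pm M_{\cdot I}X_I^{-1}e_j$. By event 3, every $j$ occurs.

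This vector agrees with $\pm x_j$ at each $k$ for which nothing is clipped in $\{k\}\times I$. For a given $k>d_0$, the probability that some product in $\{k\}\times I$ exceeds $a/2$ in absolute value is $O(n^2a^{-\alpha}\log a)=o(1)$. Markov's inequality gives both conclusions. $\square$

### B.2 PROOF OF THEOREM 2

The proof has three steps: 1) peeling implies that the Jacobian has full rank; 2) each column of a competitor is algebraically tied to the same column of $X$; 3) pivots force the competitor to contain every sample.

Let $G_{kl}$ be the diagonal $n\times n$ matrix with entries $\mathbf 1\{j\sim kl\}$, and let $r_{kl}$ be its rank. For suitable integers $\nu_{kl}$, the two observations have the forms

$$S_Q(X)_{kl}=u_k^\top G_{kl}u_l-r_{kl}Q_{kl}+a\nu_{kl},\qquad \widehat\Sigma(X)_{kl}=\frac{u_k^\top G_{kl}u_l+a\nu_{kl}}{r_{kl}}.\tag{3}$$

In the second formula $r_{kl}\ge1$, because otherwise the score would be constant near its smallest root.

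#### B.2.1 LOCAL RIGIDITY

**Proposition 2.** *Freeze the matrices $G_{kl}$. If $V$ is peelable, the polynomial map $X_V\mapsto(u_k^\top G_{kl}u_l)_{k,l\in V}$ has an injective differential at some point.*

*Proof.* A vector $\dot X$ lies in the kernel of the differential if and only if

$$\sum_{i:\,i\sim kl}(x_{ik}\dot x_{il}+x_{il}\dot x_{ik})=0\quad\text{for all }k,l.\tag{4}$$

We prove the claim for samples $[j]$ and coordinates $V_j$ by induction. The case $j=0$ is empty. Because the pattern is frozen, we may assign arbitrary values to the variables.

Let $(b,s)$ be the pivot at step $j$. The two determinants
$$\det\big(\mathbf 1\{i\sim bc_{i'}\}x_{ic_{i'}}\big)_{i,i'<j},\qquad\det\big(\mathbf 1\{i\sim sc'_{i'}\}x_{ic'_{i'}}\big)_{i,i'<j}$$
are nonzero polynomials, since their diagonal monomials occur by (P2) and (P3). Choose the first $j-1$ samples on $V_{j-1}$ so that both determinants are nonzero and the differential of the previous step is injective. Set these samples to zero at $b$ and $s$. Set $x_{jb}=x_{js}=1$, and set $x_{jl}=0$ for $l\in V_{j-1}$.

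The equations (4) inside $V_{j-1}$ do not involve sample $j$. They give $\dot x_{il}=0$ for $i<j$ and $l\in V_{j-1}$. For $l\in V_{j-1}$, the equations at $(b,l)$ and $(s,l)$ read

$$\mathbf 1\{j\sim bl\}\dot x_{jl}+\sum_{i<j:\,i\sim bl}x_{il}\dot x_{ib}=0,\qquad\dot x_{jl}+\sum_{i<j:\,i\sim sl}x_{il}\dot x_{is}=0.$$

The first equation at the coordinates $c_{i'}$ gives $\dot x_{ib}=0$ for $i<j$. At the coordinates $c'_{i'}$, it then gives $\dot x_{jc'_{i'}}=0$. The second equation at those coordinates gives $\dot x_{is}=0$ for $i<j$, and hence $\dot x_{jl}=0$ for all $l\in V_{j-1}$. Finally, by (P1), the equations at $(s,s)$ and $(b,s)$ give $\dot x_{js}=\dot x_{jb}=0$. $\square$

#### B.2.2 COMPARISON WITH A COMPETITOR

Let $Y$ produce the same observation as $X$. Denote its columns by $v_k$ and its pattern matrices by $G'_{kl}$.

**Proposition 3.** *There are invertible $n\times n$ matrices $A_1,\dots,A_d$ such that, for all $k\ne l$,*

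$$G_{kl}u_l=A_k^\top G'_{kl}v_l,\qquad G_{kl}=A_k^\top G'_{kl}A_l.\tag{5}$$

*Proof.* Let $V=[d]\setminus\{k\}$. By (3), Proposition 2 and the Jacobian criterion, some $n|V|$ observed entries in $V\times V$ are algebraically independent over $\mathbb K$. They lie in both $\mathbb K(X_V)$ and $\mathbb K(Y_V)$, and each of these fields has $n|V|$ generators. They are therefore a transcendence basis of both fields. Thus $Y_V$ is algebraic over $\mathbb K(X_V)$, and conversely. As $k$ is arbitrary, $\mathbb L=\mathbb K(X,Y)$ is algebraic over both $\mathbb K(X)$ and $\mathbb K(Y)$.

In characteristic zero, derivations extend uniquely to algebraic extensions. The partial derivatives $\partial_{jk}=\partial/\partial x_{jk}$ therefore extend to commuting derivations of $\mathbb L$. Moreover, $\partial_{jk}v_l=0$ for $l\ne k$, because $v_l$ is algebraic over $\mathbb K(X_{[d]\setminus\{k\}})$.

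Let $A_k$ be the matrix whose $j$th column is $\partial_{jk}v_k$. By commutativity, $\partial_{il}A_k=0$ for $l\ne k$. If $A_kw=0$ with $w\in\mathbb L^n$, then the derivation $\sum_jw_j\partial_{jk}$ vanishes on $\mathbb K(Y)$, and hence on $\mathbb L$. Applying it to $x_{jk}$ gives $w_j=0$. So $A_k$ is invertible.

By (3), $\omega\,u_k^\top G_{kl}u_l-\omega'\,v_k^\top G'_{kl}v_l$ belongs to $\mathbb K$. Here $\omega=\omega'=1$ for the gradient, while for the estimate $\omega$ and $\omega'$ are the reciprocal ranks of $G_{kl}$ and $G'_{kl}$. Differentiating in column $k$ and then in column $l$ gives
$$\omega G_{kl}u_l=\omega'A_k^\top G'_{kl}v_l,\qquad\omega G_{kl}=\omega'A_k^\top G'_{kl}A_l.$$
The second identity shows that the two ranks agree. Hence $\omega=\omega'$ in both cases. $\square$

#### B.2.3 GLOBAL UNIQUENESS

Fix a sample $j$ and a pivot $(b,s)$ for it in $([n],[d])$. By (5), $A_b$ maps $\ker G_{bl}$ onto $\ker G'_{bl}$ for $l\neq b$. By (P2), $\bigcap_{i\ne j}\ker G_{bc_i}$ is spanned by $e_j$. Its image is a one-dimensional intersection of coordinate subspaces, so
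$$A_be_j=\tau e_p\quad\text{for some }p\in[n]\text{ and }\tau\ne0.$$

Let $k$ be $s$ or one of the $c_i'$. Then $j\sim bk$, and (5) gives $e_j=\tau A_k^\top G'_{kb}e_p$. Since $G'_{kb}e_p$ is either $0$ or $e_p$,

$$\tau A_k^\top e_p=e_j.\tag{6}$$

For $k=c_i'$, (P1) and (5) also give $e_j=A_k^\top G'_{ks}A_se_j$. Comparison with (6) yields $G'_{ks}A_se_j=\tau e_p$. Because $G'_{ks}$ is a projection,
$$A_se_j-\tau e_p\in\bigcap_{i\ne j}\ker G'_{sc_i'}=A_s\bigcap_{i\ne j}\ker G_{sc_i'}=\{0\},$$
where the last equality uses (P1) and (P3). Thus $A_se_j=\tau e_p$. Together with (6) at $k=s$, this gives $\tau^2=1$.

Now take the $j$th component of the first identity in (5) with $k=s$. For $l\ne s$, it reads $x_{jl}=\tau e_p^\top G'_{sl}v_l$. As $x_{jl}\ne0$, we conclude that $x_{jl}=\tau y_{pl}$. The same argument with $(k,l)=(b,s)$ covers $l=s$. Hence $\pm x_j$ is a row of $Y$. The $n$ samples are distinct up to sign, so they account for all rows of $Y$. $\square$

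### B.3 PROOF OF THEOREM 3

#### B.3.1 EXISTENCE OF PIVOTS

Let $T$ count the coordinates, within a fixed set, at which a given sample falls in a fixed Borel set. Color the dependency graph with $\Delta+1$ colors and apply Hölder's inequality to the moment generating function, as in Janson (2004). This gives

$$\mathbb P\big(T\le(1-\beta)\mathbb ET\big)\le\exp\Big(-\frac{\beta^2\,\mathbb ET}{2(\Delta+1)}\Big),\qquad0\le\beta\le1.\tag{7}$$

Assume the hypotheses of part (a). If $a$ is fixed, set $\alpha=4$ and $W=d$. Otherwise set $W=\min\{d,\ d^2/(a^\alpha\log^2d)\}$. Let $H=(nd\log d)^{1/\alpha}$, so that $\mathbb P(\|X\|_{\max}>H)\lesssim1/\log d$.

**Proposition 4.** *Fix $j\in J\subseteq[n]$ and $V\subseteq[d]$ with $|V|\ge2|J|+\varepsilon d/4$. One can choose distinct $b,s\in V$ as functions of $x_j$ with the following property. Outside an event of probability $e^{-c\log^2d}$ determined by the rows in $J$, the bound $\|X\|_{\max}\le H$ implies that $(b,s)$ is a pivot for $j$ in $(J,V)$ at every $Q\in\mathcal Q_\delta$.*

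*Proof.* Let $t_0$ be the median of $|\xi|$ for $\xi\sim f$, and let $t=t_0(d/W)^{1/\alpha}\ge t_0$. Call a cell with value $x$

- a *hub* if $a/t\le|x|\le(1+\delta)a/t$;
- *large* if $|x|>(1+\delta)t$;
- *small* if $|x|\le(1-\delta)t/(1+\delta)$;
- *tiny* if $|x|\le a/(4H)$.

For distinct non-adjacent coordinates, the product of a hub with a large cell is clipped, and its product with a small cell is not. If $\|X\|_{\max}\le H$, no product involving a tiny cell is clipped. Choose $\delta\le1/2$ so that, when $t=t_0$, large and small cells each have probability at least $1/2-\varepsilon/32$.

A cell is a hub with probability $\gtrsim\log^2d/d$. Indeed, this probability is a positive constant for fixed $a$, and is otherwise of order $(a/t)^{-\alpha}\asymp d/(a^\alpha W)$.

A cell is tiny with probability $p_0\gtrsim\min\{1,a/H\}$, and we claim that $p_0W\gtrsim\log^2d$. If $W=d$, this follows from $H\le(d^2\log d)^{1/4}$. If $W<d$, then $d<a^\alpha\log^2d$ and $W\ge n\log^3d$. Hence $H^\alpha\le a^\alpha W$, and $p_0W\gtrsim W^{3/4}\ge\log^2d$.

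By (7), with probability $1-e^{-c\log^2d}$, sample $j$ has a hub $b$ and a different tiny cell $s$ in $V$. It also has at least $|J|+cW$ small cells and at least $|J|+cW$ large cells in $V$. For small cells, and for large cells when $W=d$, this holds because the mean count is at least $|J|+3\varepsilon d/32$. For large cells when $W<d$, the mean count is $\gtrsim W\ge n\log^3d$. If these events fail, choose $b,s$ arbitrarily.

Remove $b$, $s$ and the neighbors of $b$ from both sets of coordinates, which only changes $c$. Condition on $x_j$, and let $U$ be either set. We match each $i\in J\setminus\{j\}$ to a distinct coordinate in $U$ at which sample $i$ is tiny. If this is impossible, Hall's theorem gives $r\ge1$ samples whose tiny cells in $U$ all lie in some $r-1$ coordinates. By (7) and the independence of the rows, this has probability at most
$$\sum_{r\ge1}\big(nd\,e^{-cp_0W}\big)^r\le e^{-c'\log^2d}.$$
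The matching into the large cells gives (P2), and the matching into the small cells gives (P3). The tiny cell $(j,s)$ gives (P1). $\square$

Fix $k$, start from $V_n=[d]\setminus\{k\}$, and apply Proposition 4 for $j=n,n-1,\dots,1$. The set $V_j$ depends only on the rows after $j$, so it is independent of the rows in $[j]$. For large $d$, its size is
$$d-1-2(n-j)\ge2j+\varepsilon d/4.$$
Also apply Proposition 4 to each sample in $([n],[d])$. A union bound over these $n(d+1)$ applications shows that, with probability tending to one, the pattern conditions of Theorem 2 hold for all $Q\in\mathcal Q_\delta$ simultaneously.

#### B.3.2 THE THREE OBSERVATIONS

For (O1), apply Theorem 2 with the field generated by $a$ and the entries of $Q$.

For (O2), condition on the neighbors' matrices. An off-diagonal entry $Z_{kl}$ is $\theta/\gamma$ times the soft-thresholded value of $S_D(X)_{kl}/n$ at level $\lambda$. If $k=l$ or $Z_{kl}\ne0$, the first message reveals $S_D(X)_{kl}$, and we set $Q_{kl}=D_{kl}$. Otherwise $\Sigma^{(1)}_{kl}$ consists only of the neighbors' contribution, whose absolute value is at most $\theta a/\gamma\le\delta a$. In that case we set $Q_{kl}=\Sigma^{(1)}_{kl}$, and the second message reveals $S_Q(X)_{kl}$.

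The observation thus determines both $Q\in\mathcal Q_\delta$ and $S_Q(X)$. The entries of $Q$ lie in the countable field generated by $a$, $D$ and the neighbors' contributions. This field does not depend on $X$, so Theorem 2 applies.

For (O3), it suffices to show that $\widehat\Sigma\in\mathcal Q_\delta$. Write $z=x_{jk}x_{jl}$. Since $\mathbb E|z|\le1$ and $a\ge4$,
$$\mathbb E\psi(z-a/2)\le1-a/2\le-a/4.$$
For distinct non-adjacent $k,l$, the variable $z$ is symmetric, so
$$\mathbb E\psi(z-\delta a)\le-\delta a\,\mathbb P(|z|\le a/2)\le-\delta a/2.$$
The mirror-image bounds hold at $-a/2$ and $-\delta a$. Hoeffding's inequality and monotonicity of the score give $\mathbb P(\widehat\Sigma\notin\mathcal Q_\delta)\le2d^2e^{-n\delta^2/8}\to0$. This proves part (a).

#### B.3.3 IMPOSSIBILITY

**Lemma 1.** *If the differential of a polynomial map $F$ on $\mathbb R^{nd}$ is nowhere injective, then every measurable set on which $F$ is finite-to-one is null.*

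*Proof.* Outside a proper algebraic subset, the differential has constant rank less than $nd$. There, $F$ is locally a coordinate projection after smooth changes of variables. The claim follows from Fubini's theorem. $\square$

On the set where a decoder succeeds, the observation is at most $2^nn!$-to-one. By (3), each of (O1) and (O3) has finitely many polynomial pieces, with values in dimension $d(d+1)/2$. This is less than $nd$ when $d\le2n-2$, so Lemma 1 proves part (b).

For part (c), let $K$ be the set of outlying cells defined in Section B.1. For $\|Q\|_{\max}\le a/2$, the difference $S_Q(X)-X^\top X+nQ$ involves only these cells. All available gradients are therefore functions of $K$ and
$$F_K(X)=\big(X^\top X,\ (x_{jk})_{(j,k)\in K}\big).$$
By (2), $\mathbb E|K|=o(n^2)$, so $|K|<\binom n2$ with probability tending to one.

Fix such a set $K$. For every $X$ of rank $n$, counting dimensions gives a nonzero skew-symmetric $\Theta$ such that $\Theta X$ vanishes on $K$. Then $\Theta X\ne0$ lies in the kernel of the differential of $F_K$. By continuity, this differential is nowhere injective. Applying Lemma 1 to each such $K$ proves part (c). $\square$

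### B.4 PROOF OF PROPOSITION 1

The first claim is the preceding argument with $K=\emptyset$. For the second, conditionally on $X^\top X$, the vector $Xg$ is uniform on a sphere in $\mathbb R^n$ of radius at most $\|X\|_2$. Hence
$$\mathbb E\|Xg\|_\infty^2\lesssim\frac{\log n}{n}\,\mathbb E\|X\|_2^2\lesssim\frac{d\log n}{n}.\qquad\square$$

### B.5 PROOF OF THEOREM 4

We show that the leading eigenspace of $M$ is approximately spanned by a non-Gaussian transform of the samples, in the spirit of Koltchinskii & Giné (2000). We then separate the samples by standard fourth-moment methods (Cardoso, 1990; Delfosse & Loubaton, 1995).

#### B.5.1 THE LEADING EIGENFUNCTION

Let $\xi\sim\mathcal N(0,1)$ and define the compact operator $(\mathcal Tg)(u)=\mathbb E\,\psi(u\xi)g(\xi)$. It annihilates even functions. On odd functions, it acts through the strictly positive kernel $\min\{uv,a\}$ on $(0,\infty)^2$. By the Perron–Jentzsch theorem, its largest eigenvalue $\mu_1$ is simple and has an odd eigenfunction $\phi$ that is positive on $(0,\infty)$. Let $\mu_2<\mu_1$ be the next point of the spectrum, and normalize $\mathbb E\phi(\xi)^2=1$.

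The eigenvalue equation shows that $\phi$ is bounded and that
$$\phi'(u)=\mu_1^{-1}\,\mathbb E\big[\xi\phi(\xi)\mathbf 1\{|u\xi|<a\}\big].$$
Thus $\phi$ is increasing and strictly concave on $(0,\infty)$, with $\phi'(u)\gtrsim u^{-3}$ for $u\ge1$. By the normalization, it crosses the identity at a unique $u_0>0$. Therefore
$$\kappa:=3-\mathbb E\phi(\xi)^4=\mathbb E\big[(\xi^2-\phi(\xi)^2)(\xi^2+\phi(\xi)^2-2u_0^2)\big]>0,$$
because the two factors have the same sign.

#### B.5.2 THE LEADING EIGENSPACE

Let $B\in\mathbb R^{d\times n}$ have entries $B_{kj}=\phi(x_{jk})/\sqrt d$. Let the columns of $U$ be orthonormal eigenvectors for the $n$ largest eigenvalues of $M$.

**Proposition 5.** *There is an orthogonal matrix $O=(o_1,\dots,o_n)$ with $\|UO-B\|_2=O_P(\eta)$.*

*Proof.* In the Hilbert space $L^2(0,\infty)^2$, define
$$z(u)=\big(\mathrm{sign}(u)\mathbf 1\{t<|u|\},\ u\mathbf 1\{t|u|<a\}\big),\qquad J(g,g')=(g',g)/2.$$
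Then $\psi(uv)=\langle z(u),Jz(v)\rangle$, $\|z(u)\|^2=(1+a)|u|$, and $\mathbb Ez(\xi)=0$.

Let $\Gamma=\mathbb E\,z(\xi)\otimes z(\xi)$ and $\beta=\mu_1^{-1}J\,\mathbb E[z(\xi)\phi(\xi)]$. These satisfy

$$\phi(u)=\langle z(u),\beta\rangle,\qquad J\Gamma\beta=\mu_1\beta,\qquad\langle\beta,\Gamma\beta\rangle=1.\tag{8}$$

The vectors $z_k=(z(x_{jk}))_{j\le n}$ are i.i.d. with covariance $\Gamma^{\oplus n}$. Let $A$ map $e_k$ to $z_k/\sqrt d$, and put $\widehat\Gamma=AA^*$. Rudelson's inequality states that, for fixed vectors and independent random signs $\epsilon_k$,
$$\mathbb E_\epsilon\Big\|\sum_{k\le d}\epsilon_kz_k\otimes z_k\Big\|\lesssim\sqrt{\log d}\,\max_k\|z_k\|\,\Big\|\sum_{k\le d}z_k\otimes z_k\Big\|^{1/2}.$$
Since $\mathbb E\max_k\|z_k\|^2\lesssim n\log d$, symmetrization shows that $\varrho=\mathbb E\|\widehat\Gamma-\Gamma^{\oplus n}\|$ satisfies $\varrho\lesssim\eta\sqrt{1+\varrho}$. Hence $\varrho\lesssim\eta$.

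We have $S_0(X)/d=A^*J^{\oplus n}A$. By polar decomposition, its nonzero spectrum is that of $\widehat\Gamma^{1/2}J^{\oplus n}\widehat\Gamma^{1/2}$. Likewise, the nonzero spectrum of $\mathcal T$ is that of $\Gamma^{1/2}J\Gamma^{1/2}$. The operator square root is $1/2$-Hölder, so Weyl's inequality bounds the $(n+1)$st eigenvalue of $M/d$ by $\mu_2+o_P(1)$.

Finally, $B=A^*\beta^{\oplus n}$, and (8) gives
$$\|B^\top B-I_n\|_2=O_P(\eta),\qquad\|(M/d)B-\mu_1B\|_2=O_P(\eta).$$
The spectral gap implies $\|B-UU^\top B\|_2=O_P(\eta)$. Take $O$ to be the orthogonal polar factor of $U^\top B$. $\square$

#### B.5.3 SEPARATING THE SAMPLES

Set $\ell=\log(1/\eta)$ and $\zeta=\eta\ell^3$. For unit vectors $w$, define
$$F(w)=\frac1\kappa\Big(3-\frac1d\sum_k\min\{(\sqrt d\,Uw)_k^4,\ \ell^4\}\Big).$$
We claim that

$$\sup_{\|w\|=1}\Big|F(w)-\sum_j\langle o_j,w\rangle^4\Big|=O_P(\zeta).\tag{9}$$

The truncated fourth power is $4\ell^3$-Lipschitz. Replacing $Uw$ by $Bv$, with $v=O^\top w$, therefore costs $O_P(\zeta)$. By symmetrization and contraction, replacing the average by its expectation costs $O_P(\ell^3\sqrt{n/d})$, uniformly over unit $v$. The variable $\sum_jv_j\phi(x_{jk})$ is uniformly sub-Gaussian, so removing the truncation costs $O(\eta)$. Its fourth moment is $3-\kappa\sum_jv_j^4$, which proves (9).

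Choose an orthonormal basis $(w_j)$ maximizing $\min_jF(w_j)$. Comparison with $(o_j)$ in (9) gives
$$\min_j\max_i\langle o_i,w_j\rangle^2\ge\min_j\sum_i\langle o_i,w_j\rangle^4\ge1-O_P(\zeta).$$
After reordering and changing signs, $\max_j\|w_j-o_j\|=O_P(\sqrt\zeta)$.

If $\eta\le n^{-5}$, this search can be avoided. By polarization, $O(n^4)$ evaluations of $F$ estimate every entry of $\sum_jo_j^{\otimes4}$ with uniform error $O_P(\zeta)$. Contract two indices with an independent standard Gaussian matrix. The result is $\sum_jg_jo_jo_j^\top$, with i.i.d. standard normal $g_j$, plus an error of norm $O_P(n^2\zeta)$. The reciprocal of the smallest gap between the $g_j$ is $O_P(n^2)$. The eigenvectors $w_j$ therefore have error $O_P(n^4\zeta)=O_P(\eta^{1/6})$.

In both cases, $\max_j\|Uw_j-Be_j\|=O_P(\eta^{1/6})$. Clip $(\sqrt d\,Uw_j)_k$ to $[-\phi(\ell),\phi(\ell)]$ and apply the fixed scalar function $\phi^{-1}$ to obtain $\widehat x_{jk}$. Then
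$$|\widehat x_{jk}-x_{jk}|\le C\ell^3\big|(\sqrt d\,Uw_j)_k-\phi(x_{jk})\big|+x_{jk}^2/\ell.$$
Chebyshev's inequality and a union bound give $\max_jd^{-1}\sum_kx_{jk}^4=O_P(1)$. This proves part (a).

#### B.5.4 THE NOISE THRESHOLD

In part (b), $\|\Xi\|_2=O_P(\sigma\sqrt d)$, so $\sigma=o(\sqrt d)$ suffices by part (a).

Suppose instead that $\sigma\ge c\sqrt d$ along a subsequence. Each entry of $S_0(X)$ has variance at most $na^2$. The Gaussian channel bound shows that the mutual information between $X$ and $M$ is at most
$$\tfrac14d(d+1)\log(1+na^2/\sigma^2)\le Cnd.$$
By a volume bound, the matrices within Frobenius distance $t\sqrt{nd}$ of the signed row permutations of a fixed matrix have Gaussian measure at most $2^nn!(\sqrt e\,t)^{nd}\le(Ct)^{nd}$. Fano's inequality then bounds the probability of attaining this accuracy by $C'/\log(1/(Ct))$. This is below $1/2$ for a small fixed $t$, which rules out consistency. $\square$

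## C DISCUSSION

**Scope.** The source paper makes no formal privacy claim, and our results do not contradict its convergence or estimation theorems. Observation (O3) is the unpenalized estimate, and we make no claim about the final sparse estimate alone. Gaussian scale mixtures fall outside Assumption 1, although Theorem 2 applies to them whenever their clipping pattern qualifies. For non-Gaussian data, the Gram matrix may already permit approximate recovery, but Proposition 1 shows that it cannot permit exact recovery.

**Computation.** Theorem 3 is information-theoretic. Our efficient procedures cover rare clipping (Theorem 1) and Gaussian data with $d$ a large power of $n$ (Theorem 4). Whether efficient recovery is possible for fixed $a$ and $d=O(n)$ remains open.
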